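# Leveraging mixed outcomes to adjust for unobserved factors: optimal rates with a fixed number of outcomes

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H25, 62G20, 62C20

**Keywords:** Generalized linear model; Incidental parameters; Latent factor; Minimax rate; Missing data

## Abstract

Continuous, binary and count outcomes recorded on the same subjects often share unobserved factors. We study multivariate generalized linear regression with $r$ such factors, whose distribution is unknown and which may be related both to the predictors and to missingness. The number of outcomes is fixed. For every mix of outcome types and almost every loading matrix, we determine how well the identifiable regression effects can be estimated. Root-$n$ estimation is possible exactly when at least $r$ outcomes are Gaussian. Otherwise the answer depends on the total number of Gaussian and Poisson outcomes. If it exceeds $r$, the minimax rate is $n^{-1/2+o(1)}$. If it equals $r$, the rate is $\exp\{-\Theta(\ln n/\ln\ln n)\}$. If it is smaller, the effects are not identified. The gap from root-$n$ depends on the directions of the loadings, and we find its exponent in two geometric cases that cover almost every model with discrete outcomes. For one factor and two counts, the gap is $\exp\{(\ln n)^{1/3+o(1)}\}$ if the loadings have the same sign and $\exp\{(\ln\ln n)^{2+o(1)}\}$ if they do not. A single minimum distance estimator attains all these rates without knowing the loadings.

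## 1. Introduction

A health survey may record a few continuous scores, several diagnoses and some counts of hospital visits for each of many participants. These outcomes usually remain associated after the recorded predictors are accounted for, because they reflect unmeasured traits such as frailty. The same traits may be correlated with the predictors and may affect which questions are answered. One reason to collect several outcomes is the hope that each can help adjust the others for what was not measured.

Luo et al. [14] developed a reduced-rank regression for mixed and incomplete outcomes, assuming independence given the predictors. To relax that assumption, they suggested adding an unobserved *natural-shift matrix*, for instance of unit rank, to the natural parameters. They did not analyze this extension. It introduces new parameters for every subject, so it is an incidental parameter problem in the sense of Neyman and Scott [16].

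Most existing treatments either specify the latent distribution [18] or let the number of outcomes diverge. The second route includes joint likelihood theory for generalized factor models [12,17,20] and higher-order bias corrections for panels [3,5,8]. Cui and Xu [7] recently considered essentially unrestricted latent distributions and showed that estimation errors can vanish as the sample size and the number of responses grow, even without exact identifiability.

With a fixed number of outcomes and an unknown latent distribution, the classical remedy is to condition on a sufficient statistic. This works for equal loadings [1,11], and it underlies conditional scores in measurement error and latent variable models [15,19]. Functional differencing [4] extends the idea, and Chamberlain [6] showed that binary panel models can fail to be identified or have zero information. For generic loadings, however, conditioning is of no use once there are fewer continuous outcomes than factors, because the sufficient statistic then determines the entire response vector. Recovering the latent density first is also unpromising, since mixing densities of counts can be estimated only at logarithmic rates [22]. To our knowledge, the attainable rates in this situation were unknown, even for two Poisson outcomes and one factor.

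This paper determines them. Its contributions are as follows.

(i) We classify all mixes of Gaussian, Bernoulli and Poisson outcomes into four regimes. In particular, $r+1$ counts suffice to adjust for $r$ factors at the rate $n^{-1/2+o(1)}$, although no fixed number of counts gives $n^{-1/2}$.

(ii) We bound the gap from $n^{-1/2}$ above and below, and show that each bound is attained under a geometric condition on the loadings.

(iii) The upper bounds hold for one estimator that does not know the loadings and allows missingness to depend on the factors. The lower bounds hold even with known loadings and complete data.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2. Mixed-response regression with unobserved factors

Each subject has an outcome vector $y=(y_G,y_B,y_P)$ with $q_1$ Gaussian, $q_2$ Bernoulli and $q_3$ Poisson coordinates. Put $q=q_1+q_2+q_3$. The subscripts $G,B,P$ always refer to these three groups. The subject also has predictors $x\in\mathbb R^p$, with $x_1=1$, and unobserved factors $a\in\mathbb R^r$. Given $u=(x^\top,a^\top)^\top$, outcome $k$ has density $\exp\{y_k\theta_k-b_k(\theta_k)\}$ with respect to the usual carrier measure, where

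$$\theta=C^\top x+\Lambda a. \tag{1}$$

Here $b_k(\theta)$ is $\theta^2/2$, $\ln(1+e^\theta)$ or $e^\theta$. As in the theory of [14], dispersions are known and equal to one. The rows of $\Lambda\in\mathbb R^{q\times r}$ are the *loadings*. Stacking the vectors $\Lambda a$ over subjects gives a natural-shift matrix of rank at most $r$.

Let $\delta\in\{0,1\}^q$ indicate the recorded outcomes. We observe $n$ independent copies of $o=(x,\delta,\delta_1y_1,\ldots,\delta_qy_q)$. The dimensions are fixed, with $q>r\ge1$. We write $|\cdot|$ for the Euclidean or Frobenius norm and fix a constant $K\ge1$.

**Condition 1.** $|C|\le K$, and the singular values of $\Lambda$ lie in $[1/K,K]$.

**Condition 2.** $|u|\le K$ and $\mathrm E(uu^\top)\succeq I/K$.

**Condition 3.** Given $u$, the variables $y_1,\ldots,y_q,\delta$ are independent, and $\pi(u)=\Pr(\delta=\mathbf 1\mid u)\ge1/K$.

The joint law of $(x,a)$ is otherwise arbitrary and need not have a density. Missingness may be nonignorable, because it may depend on $a$. Let $\mathcal M$ be the class of all these models, and $\mathcal M(\Lambda)$ the subclass with loading matrix $\Lambda$.

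An invertible linear change of $a$, or the addition to $a$ of a linear function of $x$, can be absorbed in $(C,\Lambda)$. At most the column space of $\Lambda$ and the matrix $\mathcal P_\Lambda^\perp C^\top$ are therefore identifiable, where $\mathcal P_\Lambda^\perp$ projects onto the orthogonal complement of that space. We measure errors in both by the loss

$$\big|\mathcal P_\Lambda^\perp\big(\widehat C^\top-C^\top,\ \widehat\Lambda\big)\big|. \tag{2}$$

We use a minimum distance estimator [21]. For a finite signed measure $\mu$ on the observation space, define the kernel norm

$$\|\mu\|^2=\iint e^{-\|o-o'\|_1}\,\mu(do)\,\mu(do').$$

The empirical law $P_n$ and the true law $P$ of $o$ satisfy $\mathrm E\|P_n-P\|^2\le1/n$. Fix a sequence in $\mathcal M$ whose laws are dense, in this separable norm, among the laws of $\mathcal M$. Select the first model whose distance to $P_n$ is within $1/n$ of the infimum. Call its parameters $(\widehat C,\widehat\Lambda)$ and its law $\widehat P$. The triangle inequality gives

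$$\mathrm E\|\widehat P-P\|\le 3n^{-1/2}. \tag{3}$$

## 3. Minimax analysis

Let $\overline R_n$ be the supremum over $\mathcal M(\Lambda)$ of the expected loss (2) of this estimator. Let

$$\underline R_n=\inf_{\widetilde C}\ \sup_{\mathcal M(\Lambda)}\mathrm E\big|\mathcal P_\Lambda^\perp(\widetilde C-C)^\top\big|,$$

where the infimum includes estimators that know $\Lambda$. Thus $\underline R_n\le\overline R_n$.

**Theorem 1.** *For Lebesgue-almost every $\Lambda$ and every sufficiently large $K$, depending on $\Lambda$, the following hold as $n\to\infty$, both for $R_n=\underline R_n$ and for $R_n=\overline R_n$.*

*(a) If $r\le q_1$, then $R_n\asymp n^{-1/2}$.*

*(b) If $q_1<r<q_1+q_3$, then $R_n=n^{-1/2+o(1)}$ and $\sqrt n\,R_n\to\infty$.*

*(c) If $q_1<r=q_1+q_3$, then $-\ln R_n\asymp\ln n/\ln\ln n$.*

*(d) If $r>q_1+q_3$, then $\mathcal P_\Lambda^\perp C^\top$ is not identified, and $R_n\asymp1$.*

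Part (a) is the setting of conditional scores [15,19], and part (d) is a familiar kind of failure for binary data. Parts (b) and (c) are the main new statements.

To refine (b), put

$$s=r-q_1,\qquad \ell=r\wedge q_3,\qquad \beta=\min\Big\{\frac{2s}{2q_3-\ell-s},\ \frac{\ell}{q_3-s}\Big\}. \tag{4}$$

Call $\Lambda$ *one-sided* if some linear functional vanishes on all Gaussian loadings and is positive on all Poisson loadings. Call it *balanced* if every vector in $\mathbb R^r$ is a nonnegative combination of Poisson loadings.

**Theorem 2.** *In the setting of Theorem 1(b),*

$$\exp\{(\ln\ln n)^{2\beta-o(1)}\}\ \le\ \sqrt n\,R_n\ \le\ \exp\{(\ln n)^{\beta/(2+\beta)+o(1)}\}.$$

*Moreover,*

$$\sqrt n\,R_n=\begin{cases}\exp\{(\ln n)^{\beta/(2+\beta)+o(1)}\}&\text{if $\Lambda$ is one-sided},\\[2pt] \exp\{(\ln\ln n)^{2\beta+o(1)}\}&\text{if $\Lambda$ is balanced}.\end{cases}$$

When $q_1=0$, we have $\beta=r/(q_3-r)$, and almost every $\Lambda$ is one-sided or balanced. Table 1 specializes the theorems to the unit-rank model proposed in [14].

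**Table 1.** Minimax rates with one unobserved factor.

| Outcomes | Rate |
|---|---|
| At least one Gaussian | $n^{-1/2}$ |
| No Gaussian; $q_3\ge2$ counts with loadings of both signs | $n^{-1/2}\exp\{(\ln\ln n)^{2/(q_3-1)+o(1)}\}$ |
| No Gaussian; $q_3\ge2$ counts with loadings of one sign | $n^{-1/2}\exp\{(\ln n)^{1/(2q_3-1)+o(1)}\}$ |
| One count, the rest binary | $\exp\{-\Theta(\ln n/\ln\ln n)\}$ |
| Binary only | No consistent estimator |

**Remark 1.** An exceptional set of loadings is unavoidable, since equal loadings permit exact conditioning and root-$n$ estimation [1,11]. The lower bounds use matrices $C$ with at most one nonzero entry, so rank or sparsity constraints on $C$ do not improve the rates.

**Remark 2.** The models within distance $(\alpha n)^{-1/2}$ of $P_n$ form a confidence set of level $1-\alpha$ for every $n$ and every $\Lambda$, by Markov's inequality. The inequalities in Appendix A are deterministic. They show that, when this set covers the truth, all its members satisfy the upper rates above.

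The exponents have an informal explanation when $q_1=0$. The values of $\Lambda^\top y$ with counts up to $L$ have spacing about $L^{-(q_3-r)/r}$. At sample size $n$, changes in the latent distribution act like polynomials in $\Lambda^\top y$ of degree about $\ln n$. Such a polynomial, if it is to remain controlled where counts are large, can oscillate at frequency about $(\ln n/L)^{1/2}$ in the one-sided case and $(\ln\ln n)^2$ in the balanced case. Information about $C$ appears once the spacing is too fine for these oscillations. Counts of that size have probability $\exp(-L^{1+o(1)})$, and this is the price paid.

Several proof ingredients are borrowed. Polynomial approximation is a standard source of minimax lower bounds [13]. Bounding an entire function by its values on a sufficiently dense set is classical [10]. Lemma A.3 is a Khintchine-type argument, and the amplification of Jackson polynomials in Lemma B.2 is used in [9].

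## 4. Discussion

The three outcome types play different roles. A Gaussian outcome removes one latent dimension. A count does the same for identification, and one spare count brings the rate to $n^{-1/2+o(1)}$. A fixed number of binary outcomes does not change the regime. For example, the aging study in [14] has three continuous and 41 binary outcomes. Under the present model, this mix permits root-$n$ adjustment for three factors but not point identification with four. The unidentified range may nevertheless be very small.

Several questions remain. When $q_1>0$, a loading matrix may be neither one-sided nor balanced. Theorem 1 covers this case, but Theorem 2 only brackets the gap from root-$n$. The results are asymptotic, and their constants depend on the arithmetic of $\Lambda$. We have not treated unknown dispersions or unbounded factors. Finally, the estimator solves a nonconvex problem, and we make no claim about its computational cost.

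## Appendix A. Proof of the upper bounds

Throughout both appendices, every $r$ rows of $\Lambda$ are assumed linearly independent, which excludes a null set. Implicit constants, and the positive constant $c$, may depend on $\Lambda$, $K$, the dimensions and any fixed auxiliary exponents. Define

$$\mathcal Y=\mathbb R^{q_1}\times\{0,1\}^{q_2}\times\mathbb N_0^{q_3},\qquad \Gamma(\xi)=1+|\xi_G|^2+|\xi_P|\ln(2+|\xi_P|).$$

Consider a model in $\mathcal M(\Lambda)$ and a second model in $\mathcal M$, marked by primes. Put $\epsilon=\|P-P'\|$ and write

$$(C'^\top-C^\top,\ \Lambda')=\Lambda H+\Delta,\qquad \Lambda^\top\Delta=0.$$

Then $H$ is bounded, and $\eta=|\Delta|$ is the loss (2). We bound $\eta$ in terms of $\epsilon$ and apply (3). We first prove three lemmas.

**Lemma A.1.** *There are entire functions $F:\mathbb C^r\to\mathbb C^p$ and $Q:\mathbb C^r\to\mathbb C^{p\times q}$, bounded by $e^{O(1+|t|)}$ and with $Q(t)\Lambda=0$, such that*

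$$\Phi(\xi)=F(\Lambda^\top\xi)+Q(\Lambda^\top\xi)\,\xi$$

*satisfies*

$$|\Phi(\xi)|\le(\epsilon+\eta^2)\,e^{O(\Gamma(\xi))},\qquad \xi\in\mathcal Y. \tag{A.1}$$

*For bounded real $\xi$ with $\xi_B\in\{0,1\}^{q_2}$ and every integer $L\ge2$,*

$$|\Phi(\xi)|\lesssim\epsilon\,e^{O(L\ln L)}+e^{-cL}+\eta^2. \tag{A.2}$$

*If $\eta\le1/(2K)$, then for every $t^\circ\in\mathbb R^r$,*

$$\sup_{t\in\mathbb R^r,\ |t-t^\circ|\le1}|Q(t)|\ge\eta\,e^{-O(1+|t^\circ|)}. \tag{A.3}$$

**Proof.** For $\xi\in\mathcal Y$, let

$$\mathcal K_\xi(y)=\prod_{k\in G}\sqrt2\,e^{\xi_k^2-(y_k-2\xi_k)^2/2}\ \prod_{k\notin G}\xi_k!\,\mathbf 1(y_k=\xi_k).$$

Direct calculation gives $\mathrm E\{\mathcal K_\xi(y)\mid u\}=\varpi(\theta)e^{\xi^\top\theta}$, where

$$\varpi(\theta)=\exp\Big\{-|\theta_G|^2/4-\sum_{k\notin G}b_k(\theta_k)\Big\}.$$

Let $\nu$ be the law of $u$ weighted by $\pi(u)\varpi(\theta)$, and define $\nu'$ likewise. The weights lie between two positive constants.

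The kernel $e^{-|v-v'|}$ reproduces the Hilbert space with squared norm $\frac12\int(f^2+f'^2)$. Hence the integral of a product of univariate functions against $P-P'$ is at most $\epsilon$ times the product of their norms. Apply this to

$$x_j\,e^{-x^\top C\xi}\,\mathbf 1(\delta=\mathbf 1)\,\mathcal K_\xi(y).$$

Here we cut off the factors in $x$ outside $[-K,K]$ and extend indicators of integers by tent functions. We obtain $|\Phi_1(\xi)|\le\epsilon e^{O(\Gamma(\xi))}$ on $\mathcal Y$, where

$$\Phi_1(\xi)=\int x\,e^{\xi^\top(\Lambda H+\Delta)u}\,d\nu'-\int x\,e^{\xi^\top\Lambda a}\,d\nu.$$

Set

$$F(t)=\int x\,e^{t^\top Hu}\,d\nu'-\int x\,e^{t^\top a}\,d\nu,\qquad Q(t)=\int xu^\top e^{t^\top Hu}\,d\nu'\ \Delta^\top.$$

Taylor's theorem gives $|\Phi_1(\xi)-\Phi(\xi)|\le\eta^2e^{O(1+|\xi|)}$, which proves (A.1).

On a compact subinterval of $(0,\infty)$, a bounded real power of $z$ is within $O(e^{-cL})$ of a polynomial of degree $L$ whose coefficients have absolute sum $e^{O(L)}$. Its Taylor polynomial at the right endpoint has these properties. Apply this to the exponential factor of each Poisson coordinate in $\Phi_1$. Up to $O(e^{-cL})$, this expresses $\Phi_1(\xi)$ through values at points of $\mathcal Y$ with counts at most $L$. This proves (A.2).

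Finally, stack $Q(t^\circ)$ on the gradient of its first row. Since $x_1=1$, the result is

$$\begin{pmatrix}(I_p,\ 0)\\ H\end{pmatrix}\int uu^\top e^{t^{\circ\top}Hu}\,d\nu'\ \Delta^\top.$$

The first factor has a bounded inverse, because $\Lambda$ times the last $r$ columns of $H$ is within $\eta$ of $\Lambda'$. By Condition 2, the displayed matrix has norm at least $\eta e^{-O(1+|t^\circ|)}$. The second derivatives of $Q$ on the unit ball about $t^\circ$ are at most $\eta e^{O(1+|t^\circ|)}$. Difference quotients with step $e^{-c_0(1+|t^\circ|)}$, for a large constant $c_0$, now give (A.3). □

**Lemma A.2.** *If $q_1+q_3\ge r$, then $\eta\to0$ as $\epsilon\to0$, uniformly over the two models.*

**Proof.** Take a sequence of pairs with $\epsilon\to0$. Along a subsequence, the parameters converge and $\nu,\nu'$ converge weakly to measures with positive definite second moments. It suffices to show that $\Delta=0$ in the limit.

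The test function argument above gives

$$\int f(x)e^{\xi^\top\theta}\,d\nu=\int f(x)e^{\xi^\top\theta'}\,d\nu'$$

for all monomials $f$ and all $\xi\in\mathcal Y$. By the Stone–Weierstrass theorem, the image of $\nu$ under $u\mapsto(x,\theta_G,\theta_P)$ equals the image of $\nu'$ under $u\mapsto(x,\theta'_G,\theta'_P)$. The same holds for $e^{\theta_k}\nu$ and $e^{\theta_k'}\nu'$ for each binary outcome $k$.

The first linear map is injective, so the support of the common image spans a space of dimension $p+r$. The second map is therefore injective with the same range. For binary $k$, we may thus regard $\theta_k$ and $\theta_k'$ as linear functions on this range. They agree almost everywhere for the common image measure, and hence identically. The maps $u\mapsto(x,\theta)$ and $u\mapsto(x,\theta')$ consequently have the same range, which means that $\Delta=0$. □

The next lemma concerns regime (b). Let $\mathcal G$ be the span of the Gaussian loadings. For $\gamma>0$ and $\sigma\ge1$, put

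$$L=\sigma^\gamma,\qquad W=\max(\sqrt L,\ L/\sigma). \tag{A.4}$$

**Lemma A.3.** *For almost every $\Lambda$ and every rational $\gamma>0$ other than $\beta$, there is $\iota>0$ such that the following hold for all large $\sigma$.*

*(i) If $\gamma>\beta$, every point of $\mathbb R^{q_3}$ can be moved into $\mathbb Z^{q_3}$ by adding a vector $e$ with*

$$|e|\le L\sigma^{-\iota},\qquad |\Lambda_P^\top e|\le W\sigma^{-\iota},\qquad \operatorname{dist}(\Lambda_P^\top e,\mathcal G)\le\sigma^{-1-\iota}.$$

*(ii) If $\gamma<\beta$, no nonzero $e\in\{0\}^{q_1}\times\{0,\pm1\}^{q_2}\times\mathbb Z^{q_3}$ satisfies*

$$|e|\le L\sigma^{\iota},\qquad |\Lambda^\top e|\le W\sigma^{\iota},\qquad \operatorname{dist}(\Lambda^\top e,\mathcal G)\le\sigma^{-1+\iota}.$$

**Proof.** Write $g=q_3$. First consider centered coordinate boxes $B_\sigma\subset\mathbb R^g$ whose half-sides are powers of $\sigma$ and whose volumes decay as a negative power. We claim that, for almost every matrix $A$ and vector $b$, and all large $\sigma$,

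$$A\mathbb Z^g\cap B_\sigma=\{0\},\qquad (A\mathbb Z^g+b)\cap B_\sigma=\varnothing. \tag{A.5}$$

Restrict $A$ to a compact set of invertible matrices. For a nonzero integer vector $z$, the set of $A$ with $Az\in B_\sigma$ has measure $O(|z|^{-g}\operatorname{vol}B_\sigma)$. Only $|z|\le\sigma^{O(1)}$ can occur, so the total measure is $O(\ln\sigma\cdot\operatorname{vol}B_\sigma)$. For fixed $A$, the offending $b$ have measure at most $\operatorname{vol}B_\sigma$ modulo $A\mathbb Z^g$. The Borel–Cantelli lemma along dyadic $\sigma$, with boxes enlarged by a constant, proves (A.5).

Fix the Gaussian loadings and choose orthonormal coordinates whose first $q_1$ axes span $\mathcal G$. Form $A$ by placing $g-\ell$ auxiliary rows above the last $\ell$ rows of $\Lambda_P^\top$. For invertible $A$, the quantities $|e|$, $|\Lambda_P^\top e|$ and $\operatorname{dist}(\Lambda_P^\top e,\mathcal G)$ are comparable to the norms of all $g$, the last $\ell$, and the last $s$ coordinates of $Ae$, respectively.

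Let $E$ be diagonal with $g-\ell$ entries $L$, then $\ell-s$ entries $W$, then $s$ entries $1/\sigma$. Its determinant is $\sigma$ raised to the power

$$\gamma(g-\ell)+(\ell-s)\max(\gamma/2,\gamma-1)-s.$$

By (4), this power has the sign of $\gamma-\beta$.

For (ii), apply (A.5) to $\sigma^{2\iota}E[-1,1]^g$. For each nonzero $e_B$, take $b$ to consist of auxiliary coordinates followed by the last $\ell$ coordinates of $\Lambda_B^\top e_B$. By Fubini's theorem, suitable auxiliary entries exist for almost every $\Lambda$.

For (i), apply (A.5) to $A^{-\top}$ and $\sigma^{2\iota}E^{-1}[-1,1]^g$. The dual of $E^{-1}A\mathbb Z^g$ then has no nonzero vector of length at most $\sigma^{2\iota}$. The transference theorem [2] states that the covering radius of a lattice in $\mathbb R^g$, multiplied by the length of the shortest nonzero dual vector, is at most $g$. The covering radius is therefore at most $g\sigma^{-2\iota}$, which gives (i). □

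The loss is bounded, so the upper bound in (d) is trivial. In the other cases, Lemma A.2 gives $\eta\lesssim\epsilon$ whenever $\eta$ exceeds a fixed positive constant. We may thus assume that $\eta$ is as small as needed.

### Upper bounds in Theorem 1(a) and (c)

In (a), every $|t|\le1$ equals $\Lambda^\top\xi$ for a bounded $\xi$ supported on the Gaussian coordinates. Also, $\ker\Lambda^\top$ has a basis whose discrete coordinates are all zero or one. Apply (A.1) at $\xi$ and at its translates by these basis vectors, and subtract. Since $Q\Lambda=0$, this gives $|Q(t)|\lesssim\epsilon+\eta^2$. By (A.3), $\eta\lesssim\epsilon$.

In (c), use all the nonbinary coordinates in place of the Gaussian ones, and (A.2) in place of (A.1). This gives $\eta\lesssim\epsilon e^{O(L\ln L)}+e^{-cL}$. Take $L$ to be a small multiple of $\ln n/\ln\ln n$. Both bounds now follow from (3). □

### Upper bounds in Theorem 2

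Fix a rational $\gamma>\beta$ and put $D=2\ln(1/\eta)$. In this proof, $o(1)$ refers to $\eta\to0$. We run two versions of the argument, with $L$ and $W$ as in (A.4). The *general version* uses $\sigma=D^{1/(2+\gamma)}$, so that $\sigma=\sqrt{D/L}$. The *balanced version* assumes that $\Lambda$ is balanced and uses $\sigma=(\ln D)^2$.

*Step 1: a measure of the size of $\Phi$.* Let $V$ be the $\ell$-dimensional span of the Poisson loadings. Choose $S\in\mathbb R^{q\times\ell}$, with entries at least one in the Poisson rows and zero elsewhere, such that $\Lambda^\top S$ has range $V$. Fix any real $|t^0|\le1$, and choose a bounded $\xi^0$ with $\xi^0_B=0$ and $\Lambda^\top\xi^0=t^0$.

Let $\mathcal Z_1$ consist of the vectors in $\ker\Lambda^\top$ with zero binary part. Let $\mathcal Z_2\subset\mathcal Z_1$ consist of those that also have zero Gaussian part. Write $\Pi_1,\Pi_2$ for the orthogonal projections onto these spaces. For $\tau\in\mathbb C^\ell$, put $t(\tau)=t^0+\Lambda^\top S\tau$ and

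$$w(\tau)=|\Phi(\xi^0+S\tau)|+|Q|+W|Q\Pi_1|+(L+|\tau|)\,|Q\Pi_2|,\qquad Q=Q(t(\tau)).$$

This is a sum of norms of entire vector functions, so $\ln w$ is subharmonic in each variable. Also $w(\tau)\le Le^{O(1+|\tau|)}$. For complex $\xi$,

$$|\Phi(\xi)|\lesssim w(\tau)\quad\text{if}\quad \Lambda^\top\xi=t(\tau),\quad |\xi_B|\lesssim1,\quad |\xi_G|\lesssim W,\quad |\xi_P|\lesssim L+|\tau|. \tag{A.6}$$

To see this, split $\xi-\xi^0-S\tau\in\ker\Lambda^\top$ by matching first its binary part and then its Gaussian part. The three pieces are a bounded vector, a vector of size $O(W)$ in the complexification of $\mathcal Z_1$, and one of size $O(L+|\tau|)$ in that of $\mathcal Z_2$. On the set $\{\Lambda^\top\xi=t(\tau)\}$, the function $\Phi$ is affine with linear part $Q$.

*Step 2: a real point near which $w$ grows slowly.* Let $\kappa=c_1\ln D$, where the constant $c_1$ is chosen in Step 4. On the disc $|z|\le2D$, define

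$$\varphi(z)=\kappa\Big\{\operatorname{Re}z+\frac{4\sqrt D}{L}\int_L^{2L}\operatorname{Re}\sqrt{v-z}\ dv\Big\}$$

in the general version, using the principal root. In the balanced version, define

$$\varphi(z)=\kappa\operatorname{Re}\{\tilde z\ln(9D/\tilde z)\},\qquad \tilde z=\sigma^{-1}+|\operatorname{Im}z|-\mathrm i\operatorname{Re}z.$$

Put $(I,z^\circ)=([L,\infty),2L)$ in the general version and $(I,z^\circ)=(\mathbb R,0)$ in the balanced version. In both, $\varphi$ is continuous and harmonic off $I$, and

$$\varphi(z)\ge\kappa|z|,\qquad \operatorname{Lip}(\varphi)\le\sigma^{1+o(1)},\qquad \varphi(z^\circ)\le L^{1+o(1)}. \tag{A.7}$$

In the general version, the first inequality follows from

$$4\sqrt D\operatorname{Re}\sqrt{v-z}\ \ge\ 2(\operatorname{Re}\sqrt{v-z})^2=|v-z|+v-\operatorname{Re}z\ \ge\ |z|-\operatorname{Re}z.$$

The second follows from $L^{-1}\int_L^{2L}|v-z|^{-1/2}dv\lesssim L^{-1/2}$, and $\varphi(2L)=2\kappa L$.

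In the balanced version, write $\vartheta=\arg\tilde z\in(-\pi/2,\pi/2)$. Then

$$\varphi(z)\ge\kappa|\tilde z|(\cos\vartheta+\vartheta\sin\vartheta)\ge\kappa|z|.$$

Differentiation gives $\operatorname{Lip}(\varphi)\lesssim(\ln D)^2$, and $\varphi(0)=O(1)$.

Let $M$ be the maximum of $w(\tau)\exp\{-\sum_j\varphi(\tau_j)\}$ over the polydisc $\max_j|\tau_j|\le2D$. We shall prove that

$$M\le(\epsilon+\eta^2)\exp(L^{1+o(1)}). \tag{A.8}$$

Assume $M>\eta^2=e^{-D}$, as otherwise there is nothing to prove. By (A.7), every maximizer has $\max_j|\tau_j|\le D$. The maximum principle, applied in one coordinate at a time, gives a maximizer $\tau^*\in I^\ell$. Maximality and (A.7) imply

$$w(\tau)\le w(\tau^*)\exp\big(\sigma^{1+o(1)}|\tau-\tau^*|\big)\qquad\text{for }|\tau-\tau^*|\le D. \tag{A.9}$$

*Step 3: moving to the sample space.* Put $\rho=L+|\tau^*|$. In the general version, every Poisson coordinate of $\xi^0+S\tau^*$ is at least $\rho/3$. In the balanced version, $\mathcal Z_2$ contains a vector with positive Poisson coordinates, and adding an $O(\rho)$ multiple of it achieves the same bound.

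Consider the resulting point together with its translates by the following vectors:

- for each binary outcome, a fixed vector of $\ker\Lambda^\top$ whose binary part is the corresponding unit vector;
- $cW$ times each vector of a fixed basis of $\mathcal Z_1$;
- $c\rho$ times each vector of a fixed basis of $\mathcal Z_2$.

The values of the affine function $\Phi$ at these points bound every term of $w(\tau^*)$. So one of the points, say $\xi^*$, satisfies $|\Phi(\xi^*)|\gtrsim w(\tau^*)$. For small $c$, its Poisson coordinates lie between $\rho/4$ and $O(\rho)$. Also $\xi_B^*\in\{0,1\}^{q_2}$ and $|\xi^*_G|\lesssim W$.

Apply Lemma A.3(i) to $\xi_P^*$. The resulting vector $\Lambda_P^\top e$ lies in $V$, where distance to $\mathcal G$ is comparable to distance to $V\cap\mathcal G$. Hence $\Lambda_P^\top e=\Lambda_G^\top z+v$, with $|z|\lesssim W\sigma^{-\iota}$, $v\in V$ and $|v|\lesssim\sigma^{-1-\iota}$. Set

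$$\xi^1=\xi^*+(-z,0,e)\in\mathcal Y,\qquad\text{so that}\qquad\Lambda^\top(\xi^1-\xi^*)=v.$$

By (A.6) and (A.9), $|\Phi(\xi^*+\omega(\xi^1-\xi^*))|\lesssim w(\tau^*)$ for complex $|\omega|\le\sigma^{\iota/2}$. The Schwarz lemma gives $|\Phi(\xi^1)-\Phi(\xi^*)|=o(w(\tau^*))$. Therefore

$$w(\tau^*)\lesssim|\Phi(\xi^1)|. \tag{A.10}$$

*Step 4: applying the bound on the sample space.* We claim that

$$w(\tau^*)\le(\epsilon+\eta^2)\exp\{L^{1+o(1)}+O(\rho\ln\rho)\}. \tag{A.11}$$

If $W=\sqrt L$, this follows from (A.1) and (A.10).

If $W=L/\sigma$, we extrapolate from points with bounded Gaussian part. The vector $\Lambda_G^\top\xi_G^1$ is within $O(1)$ of $V$. So $\xi^1_G=z^0+z^1$, with $z^0$ bounded, $\Lambda_G^\top z^1\in V$ and $|z^1|\lesssim W$. Let

$$f(\omega)=\Phi(z^0+\omega z^1,\ \xi_B^1,\ \xi_P^1).$$

For complex $|\omega|\le5$, (A.6) and (A.9) give $|f(\omega)|\le w(\tau^*)\exp(L^{1+o(1)})$. For real $\omega\in[0,1/W]$, (A.1) gives $|f(\omega)|\le(\epsilon+\eta^2)e^{O(\rho\ln\rho)}$. Lagrange interpolation at $j/(mW)$, $j=1,\ldots,m$, with Hermite's remainder formula on $|\omega|=5$, yields

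$$|f(1)|\le m(mW)^m(\epsilon+\eta^2)e^{O(\rho\ln\rho)}+4^{1-m}\,w(\tau^*)\exp(L^{1+o(1)}).$$

A suitable $m=L^{1+o(1)}$ makes the last term $o(w(\tau^*))$. Since $f(1)=\Phi(\xi^1)$, (A.10) gives (A.11).

Now $\rho\ln\rho\lesssim L\ln L+|\tau^*|\ln D$, and the constant in $O(\rho\ln\rho)$ does not depend on $c_1$. For large $c_1$, (A.7) and (A.11) therefore give (A.8).

*Step 5: conclusion.* Evaluate (A.8) at $\tau=z^\circ\mathbf 1$. All bounds were uniform in $t^0$. Hence $|Q(t)|\le(\epsilon+\eta^2)\exp(L^{1+o(1)})$ on the real unit ball about $z^\circ\Lambda^\top S\mathbf 1$, a point of size $O(L)$. By (A.3),

$$\eta\le(\epsilon+\eta^2)\exp(L^{1+o(1)}).$$

Since $L^{1+o(1)}=o(D)$, the term in $\eta^2$ can be absorbed on the left. Either $\eta\le1/n$ or $D\le2\ln n$. Also $L$ equals $D^{\gamma/(2+\gamma)}$ in the general version and $(\ln D)^{2\gamma}$ in the balanced version. Taking expectations by (3) and letting $\gamma\downarrow\beta$ proves both upper bounds. □

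## Appendix B. Proof of the lower bounds

Let all outcomes be observed, and let $x$ be uniform on $\{1\}\times\{\pm1\}^{p-1}$. Let $h$ be the product of the carrier measures: standard normal, counting measure on $\{0,1\}$, and the measure with masses $1/y!$. For some $c>0$,

$$\int e^{c\,\Gamma(y)}\,h(dy)<\infty,\qquad\text{and}\qquad |y|=o(\Gamma(y))\ \text{ as }|y|\to\infty. \tag{B.1}$$

For a signed measure $\mu$, write $\widehat\mu(t)=\int e^{a^\top t}\mu(da)$. Let $\mu_0$ be uniform on $[-1,1]^r$.

Fix an outcome $k$ and a number $\eta\in[0,1]$. Take positive measures $\mu_x$ with uniformly bounded supports and masses in $[1/2,2]$. Set $C_{pk}=\eta$ and all other entries of $C$ to zero. Let the law of $a$ given $x$ be proportional to $\exp\{\sum_jb_j(\theta_j)\}\,(\mu_0*\mu_x)(da)$. Convolution with $\mu_0$ bounds its covariance below, so the model belongs to $\mathcal M(\Lambda)$ for large $K$. The law of $y$ given $x$ is proportional to

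$$e^{\eta x_py_k}\ \widehat\mu_x(\Lambda^\top y)\ \widehat\mu_0(\Lambda^\top y)\ h(dy), \tag{B.2}$$

whose mass lies between two positive constants.

Since $q>r$, the column space of $\Lambda$ contains no coordinate vector. By Le Cam's two-point method, $\underline R_n\gtrsim\eta$ if two such models, with parameters $0$ and $\eta$, have squared Hellinger distance at most a small multiple of $1/n$.

### Lower bounds in Theorem 1(c) and (d)

Here $q_2\ge1$, and we take $k$ binary. In (c), let $J:\mathbb R^r\to\mathbb R^{q_3}$ annihilate the Gaussian loadings and send the Poisson loadings to the coordinate vectors. Let $\mathcal Y_0$ consist of the outcomes with all counts at most an integer $L$. In (d), let $J$ be a nonzero functional annihilating all nonbinary loadings, and put $\mathcal Y_0=\mathcal Y$ and $L=1$.

For almost every $\Lambda$, each coordinate of $J\Lambda_B^\top y_B$ takes distinct values modulo one as $y_B$ varies. So $J\Lambda^\top y$ determines $y_B$. For $y\in\mathcal Y_0$, it lies in a product set whose factors each consist of $N\asymp L$ points of size $O(L)$, with spacing bounded below.

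Use Lagrange interpolation in the variables $e^{t_j/N}$. In one variable, each basis polynomial has a numerator with absolute coefficient sum $e^{O(N)}$. The denominator of the $i$th has modulus at least $(c/N)^{N-1}(i-1)!\,(N-i)!\ge e^{-O(N)}$. Thus any function $f$ on the product set equals $\widehat\zeta$ there, for a signed measure $\zeta$ on the grid with coordinates in $\{0,1/N,\ldots,1-1/N\}$, of total variation at most $e^{O(L)}\max|f|$.

Let $\mu$ be uniform on this grid. Choose $\zeta_x$ so that

$$\widehat\zeta_x(J\Lambda^\top y)=(e^{-\eta x_py_k}-1)\,\widehat\mu(J\Lambda^\top y),\qquad y\in\mathcal Y_0,$$

assigning the value zero to unused points of the product set. For $\eta=e^{-c_2L}$ with $c_2$ large, $|\zeta_x|\le\mu/2$. The images of $\mu$ and $\mu+\zeta_x$ under $J^\top$ then define models, with parameters $0$ and $\eta$, whose measures (B.2) agree on $\mathcal Y_0$.

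In (d), the two laws are identical. In (c), the mass outside $\mathcal Y_0$ is $O(e^{-cL\ln L})$ by (B.1). This is $o(1/n)$ when $L$ is a large multiple of $\ln n/\ln\ln n$. □

### Lower bounds in Theorem 1(a) and Theorem 2

From now on, $N=\lfloor\ln n/(\ln\ln n)^2\rfloor$.

**Lemma B.1.** *Suppose that $U=U_n$ is a real polynomial on $\mathbb R^r$ of degree $O(N)$, bounded by $e^{O(N)}$ on $[-1,1]^r$. Suppose that $\varsigma=\varsigma_n\in[e^{-N},1]$ and that, for every fixed $c_3$,*

$$\int\{y_k-U(\Lambda^\top y)\}^2e^{c_3|y|}\,h(dy)\lesssim\varsigma^2. \tag{B.3}$$

*Then $\underline R_n\gtrsim n^{-1/2}/\varsigma$.*

**Proof.** We first replace $U$ by a Laplace transform. For complex $t$, we have $|U(t)|\le(2+|t|)^{O(N)}$. Substitute $t_j=N^4\ln(1+v_j)$. The resulting function is analytic and bounded by $N^{O(N)}$ for $\max_j|v_j|\le1/2$. Truncate its Taylor series at degree $c_4N$, for a large constant $c_4$. For real $|t|\le N^2$, we have $|v_j|\le2N^{-2}$, so the error is at most $N^{-N}$.

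Since $v_j=e^{t_j/N^4}-1$, the truncation equals $\widehat\zeta(t)$ for a signed measure $\zeta$ on $[0,1]^r$ of total variation $N^{O(N)}=n^{o(1)}$. For real $|t|>N^2$, both $U$ and $\widehat\zeta$ are bounded by $N^{O(N)}e^{O(|t|)}$. By (B.1), this region contributes at most $N^{O(N)}e^{-cN^2}$ to the weighted squared difference. So (B.3) holds with $\widehat\zeta$ in place of $U$.

Let $\eta=c_5n^{-1/2}/\varsigma$, and let $\mu$ be the unit mass at zero plus $\eta|\zeta|$. Compare the model with parameter $0$ and measure $\mu$ to the model with parameter $\eta$ and measures $\mu_x=\mu-\eta x_p\zeta$. All these measures are positive. At $t=\Lambda^\top y$,

$$e^{\eta x_py_k}\widehat\mu_x(t)-\widehat\mu(t)=\eta x_p\{y_k-\widehat\zeta(t)\}+O\big(\eta^2n^{o(1)}e^{O(|y|)}\big).$$

Since $\widehat\mu\ge1$, the squared Hellinger distance between the two measures (B.2) is $O(c_5^2/n)+n^{-2+o(1)}$. Normalization increases it by at most a constant factor. Choose $c_5$ small. □

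Taking $U=0$ and $\varsigma=1$ proves the lower bound in Theorem 1(a).

For Theorem 2, fix a rational $\gamma\in(0,\beta)$ and use (A.4). There are again two versions. The *general version* uses $\sigma=(\ln N)^2/\ln\ln N$. The *one-sided version* assumes that $\Lambda$ is one-sided and uses $\sigma=N^{1/(2+\gamma)}=\sqrt{N/L}$.

Choose a basis $f_1,\ldots,f_r$ of linear functionals whose first $s$ members vanish on $\mathcal G$. In the one-sided version, make them all positive on the Poisson loadings by adding a large multiple of the functional in the definition of one-sidedness. Write $T_j(y)=f_j(\Lambda^\top y)$.

Call $\{y\in\mathcal Y:\Gamma(y)\le L\}$ the *core*. Choose $c_*$ so that $|T_j|\le(c_*-3)L$ there. Call a sequence of functions on $\mathcal Y$ *tame* if it is bounded by $\exp\{O(1+|y|)+o(1)\Gamma(y)\}$, where $o(1)$ refers to $n\to\infty$.

**Lemma B.2.** *For $j\le s$, put $m=(q_3+1)\ln L$ and $b=m/\sigma$. For $j>s$, put $m=L$ and $b=W$. For every $|v_0|\le c_*L$, there is a polynomial $\chi_{j,v_0}$ of degree $O(N)$ such that, on $[-c_*L,c_*L]$,*

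$$0\le\chi_{j,v_0}\le1,\qquad \chi_{j,v_0}(v)\le e^{-m}\ \text{ if }v\le v_0-b,\qquad \chi_{j,v_0}(v)\ge1-e^{-m}\ \text{ if }v\ge v_0+b.$$

*The functions $\chi_{j,v_0}\circ T_j$ are tame, uniformly in $v_0$.*

**Proof.** In both cases, $m/b\le\sigma$ and $1/\sigma\le b\le L$. Consider the ramp that rises linearly from $0.1$ to $0.9$ on $[v_0-b,v_0+b]$ and is constant on either side. We construct a polynomial $\varrho$ within $0.1$ of it on $[-c_*L,c_*L]$ and put

$$\chi=\sum_{d/2<i\le d}\binom di\varrho^i(1-\varrho)^{d-i},\qquad d=\lceil6m\rceil.$$

Hoeffding's inequality gives the stated inequalities, so it remains to control degree and growth. We use Jackson's theorem: a $2\pi$-periodic function with Lipschitz constant $\lambda$ is within $O(\lambda/d')$ of a trigonometric polynomial of degree $d'$, which can be taken even if the function is even.

*One-sided version.* Let $L'=(c_*+2)L$ if $j\le s$, and $L'=\max\{(c_*+2)L,\ N^{1/3}\ln N\}$ otherwise. Under the substitution $v=-L'+(N+L')\sin^2(\vartheta/2)$, the ramp has Lipschitz constant $O(\sqrt{NL'}/b)$ in $\vartheta$. Jackson's theorem gives $\varrho$ with a degree of this order, approximating the ramp on all of $[-L',N]$.

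The degree of $\chi$ is $O(m\sqrt{NL'}/b)$. If $L'=(c_*+2)L$, this is $O(\sigma\sqrt{NL})=O(N)$. Otherwise $m/b\le\sqrt L$ and $L\le L'=N^{1/3}\ln N$, so it is again $O(N)$.

We have $|\chi|\le1$ on $[-L',N]$. By the extremal growth property of Chebyshev polynomials, $|\chi(v)|\le\exp\{O(\sqrt{N|v|})\}$ outside this interval. For $v>N$, the exponent is $O(v)$. The inequality $T_j(y)<-L'$ can hold only for $j>s$, and it implies $|y_G|\gtrsim|T_j(y)|$. In that range, $\sqrt{N|v|}=o(v^2)$. This proves tameness.

*General version.* Extend the ramp from $[-c_*L,c_*L]$ periodically by reflection. Jackson's theorem approximates it within $0.05$ by a sum of $O(L/b)$ terms $e^{\mathrm i\omega v}$, with bounded coefficients and $|\omega|\lesssim1/b$.

Let $N_0=\lceil N^{1/3}\rceil$ and $H_0=\sum_{N_0<i\le N_0^2}1/i\asymp\ln N$. Replace each $e^{\mathrm i\omega v}$ by

$$E_\omega(v)=\prod_{N_0<i\le N_0^2}\Big(1+\frac{\mathrm i\,\omega v}{iH_0}\Big),$$

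and let $\varrho$ be the real part of the resulting sum. For $|v|\le N_0^{1/3}$, we have $E_\omega(v)=e^{\mathrm i\omega v}\{1+O(\omega^2v^2/N_0)\}$. Since $L$ and $\sigma$ are bounded by powers of $\ln N$, the total replacement error is $o(1)$. Thus $\varrho$ has the required accuracy, and $0\le\chi\le1$ throughout this range.

For all real $v$, the product formula for $\sinh$ gives $|E_\omega(v)|\le e^{\pi|\omega v|/H_0}$. Since $|\chi|\le(1+2|\varrho|)^d$, for $|v|>N_0^{1/3}$ we get

$$\ln|\chi(v)|\lesssim L\ln L+\sigma|v|/\ln N=o(1)\,|v|\ln|v|.$$

This proves tameness. The degree is $O(mN_0^2)=O(N)$. □

We now construct $U$, taking $k$ to be a Poisson outcome.

*Localization in the last $r-s$ coordinates.* Let $i_*=\lfloor c_*L/W\rfloor$. For $\mathbf i=(i_{s+1},\ldots,i_r)$ with $-i_*\le i_j<i_*$, put

$$\psi_{\mathbf i}=\prod_{j>s}\big\{\chi_{j,\,i_jW}(T_j)-\chi_{j,\,(i_j+1)W}(T_j)\big\}.$$

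If $s=r$, there is a single index and $\psi_{\mathbf i}=1$. Telescoping gives $\sum_{\mathbf i}\psi_{\mathbf i}=1+O(e^{-L})$ on the core. Let $\mathcal Y_{\mathbf i}$ consist of the core points with $|T_j-i_jW|\le2W$ for all $j>s$. On the rest of the core, $|\psi_{\mathbf i}|\le e^{-L}$.

*Interpolation in the first $s$ coordinates.* The vector $(T_1,\ldots,T_s)$ depends only on $(y_B,y_P)$, so it takes $O(L^{q_3})$ values on $\mathcal Y_{\mathbf i}$. Let $b=(q_3+1)\ln L/\sigma$.

Suppose that two points of $\mathcal Y_{\mathbf i}$ have values of $(T_1,\ldots,T_s)$ within $3b$ in every coordinate. Their Gaussian parts have size at most $\sqrt L\le W$. The difference $e$ of their discrete parts therefore satisfies

$$|e|\lesssim L,\qquad|\Lambda^\top e|\lesssim W,\qquad\operatorname{dist}(\Lambda^\top e,\mathcal G)\lesssim b.$$

Lemma A.3(ii) forces $e=0$. So the values are $3b$-separated, and each determines $y_k$.

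To each value $v=(v_1,\ldots,v_s)$, attach the polynomial

$$\prod_{j\le s}\big\{\chi_{j,\,v_j-2b}(T_j)-\chi_{j,\,v_j+2b}(T_j)\big\}.$$

It equals $1+O(L^{-q_3-1})$ at $v$ and is $O(L^{-q_3-1})$ at the other values. The interpolation matrix thus differs from the identity by $O(1/L)$ in maximum row sum. Hence some linear combination $U_{\mathbf i}$ of these polynomials, with coefficients $O(L)$, equals $y_k$ exactly on $\mathcal Y_{\mathbf i}$.

*Conclusion.* Put $U=\sum_{\mathbf i}\psi_{\mathbf i}U_{\mathbf i}$. This is a polynomial in $\Lambda^\top y$ of degree $O(N)$, bounded by $L^{O(1)}$ on the unit cube. On the core, $|U-y_k|\le L^{O(1)}e^{-L}$. Everywhere, $|U|$ is at most $L^{O(1)}$ times a tame function. Outside the core $\Gamma>L$, so (B.1) gives (B.3) with $\varsigma=e^{-cL}$ for a small $c>0$.

Lemma B.1 now yields $\sqrt n\,\underline R_n\gtrsim e^{cL}$. Here $L=(\ln\ln n)^{2\gamma-o(1)}$ in the general version and $L=(\ln n)^{\gamma/(2+\gamma)-o(1)}$ in the one-sided version. Letting $\gamma\uparrow\beta$ completes the proof of Theorem 2, which implies Theorem 1(b). □

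## References

[1] E.B. Andersen, Asymptotic properties of conditional maximum-likelihood estimators, J. R. Stat. Soc. Ser. B 32 (1970) 283–301.

[2] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, Math. Ann. 296 (1993) 625–635.

[3] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner, Approximate operator inversion for average effects in nonlinear panel models, arXiv:2605.05037, 2026.

[4] S. Bonhomme, Functional differencing, Econometrica 80 (2012) 1337–1385.

[5] S. Bonhomme, K. Jochmans, M. Weidner, A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304, revised 2026.

[6] G. Chamberlain, Binary response models for panel data: Identification and information, Econometrica 78 (2010) 159–168.

[7] C. Cui, G. Xu, Identifiability of latent variable models with flexible latent distributions, arXiv:2611.23052, 2026.

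[8] G. Dhaene, M. Weidner, Approximate functional differencing, arXiv:2301.13736, 2023.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R.A. Servedio, E. Viola, Bounded independence fools halfspaces, SIAM J. Comput. 39 (2010) 3441–3462.

[10] R.J. Duffin, A.C. Schaeffer, Power series with bounded coefficients, Amer. J. Math. 67 (1945) 141–154.

[11] J. Hausman, B.H. Hall, Z. Griliches, Econometric models for count data with an application to the patents–R&D relationship, Econometrica 52 (1984) 909–938.

[12] C. Huang, Y. Gu, From good starts to optimal inference: Generalized latent factor models with missing data, arXiv:2609.11740, 2026.

[13] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[14] C. Luo, J. Liang, G. Li, F. Wang, C. Zhang, D.K. Dey, K. Chen, Leveraging mixed and incomplete outcomes via reduced-rank modeling, J. Multivariate Anal. 167 (2018) 378–394.

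[15] Y. Ma, M.G. Genton, Explicit estimating equations for semiparametric generalized linear latent variable models, J. R. Stat. Soc. Ser. B 72 (2010) 475–495.

[16] J. Neyman, E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1–32.

[17] J. Ouyang, C. Cui, K.M. Tan, G. Xu, Statistical inference for covariate-adjusted and interpretable generalized factor model with application to testing fairness, arXiv:2404.16745, 2024.

[18] M.D. Sammel, L.M. Ryan, J.M. Legler, Latent variable models for mixed discrete and continuous outcomes, J. R. Stat. Soc. Ser. B 59 (1997) 667–678.

[19] L.A. Stefanski, R.J. Carroll, Conditional scores and optimal scores for generalized linear measurement-error models, Biometrika 74 (1987) 703–716.

[20] F. Wang, Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions, J. Econometrics 229 (2022) 180–200.

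[21] J. Wolfowitz, The minimum distance method, Ann. Math. Stat. 28 (1957) 75–88.

[22] C.-H. Zhang, On estimating mixing densities in discrete exponential family models, Ann. Statist. 23 (1995) 929–945.
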